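# One Fixed Mixer in Quantum Linear Combinations: Saturation, an Optimal Dimension Bound, and the Clifford Exception

Claude

*Autonomous unpublished manuscript*

## Abstract

An interleaved linear combination of unitaries alternates controlled branch operations with mixers on an $L$-level ancilla. Koutahi, Kananian and Jacobsen found its control algebra when the branches are continuous and the mixers supply all of $\mathrm{SU}(L)$. We show how far both assumptions can be weakened. Our mixers need only connect the branch labels, and a single fixed gate is allowed. Suppose every branch draws from the same irreducible group in dimension $d\ge2$, finite or continuous. Then the closure of the circuits contains $\mathrm{SU}(Ld)$, $\mathrm{SO}(Ld)$ or $\mathrm{Sp}(Ld/2)$, with exactly one exception: two Pauli branches with Clifford mixers. A blockwise version holds for a common reducible group, apart from one-dimensional blocks of order at most five. It also holds for distinct connected branch groups with zero means. In that setting the control algebra has dimension at least $\sum_i\binom{Ld_i}{2}$, where the $d_i$ are the dimensions of the inequivalent irreducible system blocks. This bound is attained, and it is at least a quarter of the known upper bound. For Haar-random matchgate branches, vacuum input and observable $Z_1$, every fixed connecting mixer gives the infinite-depth loss variance $1/[L(L2^{n-1}\pm1)]$.

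## 1 Introduction

Restricting the gates of a parameterized circuit is a common way to keep its dynamical Lie algebra small and its training signal measurable. In an interleaved linear combination of unitaries (LCU), the ancilla is a natural place for such a restriction. The circuit is

$$
W_T=(C_T\otimes I)S_T\cdots(C_1\otimes I)S_1(C_0\otimes I),\qquad 
S_t=\sum_{\ell=1}^L|\ell\rangle\langle\ell|\otimes U_{t,\ell}. \tag{1}
$$

The $C_t$ are *mixers* on the ancilla. The *branch* $U_{t,\ell}$ belongs to a group $\Gamma_\ell$ acting on the system.

Koutahi, Kananian and Jacobsen [1] prove a saturation theorem for this model. With continuous branches and all of $\mathfrak{su}(L)$ on the ancilla, the circuits generate every traceless direction in every block of the branches' associative envelope. For a general restricted mixer, their lower bound counts only the directions already present in the two kinds of layer. With matchgate branches on $n$ qubits, that leaves a gap between $O(Ln^2+L^2)$ and $\Theta(L^24^n)$. They also point out that their analysis of mixer graphs does not cover a single coupling per edge.

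We ask how little is needed for saturation. Can a restricted mixer produce an algebra of intermediate size? Must either layer have a continuous parameter?

For connected branch groups with zero means, we find that a mixer connecting the labels can impose only one noncentral restriction. If the mixers are real, the complex envelope is replaced by the real envelope. This yields an optimal lower bound on the dimension and closes the exponential gap above.

If the branches share a group, continuity can be dropped from both layers. For example, a Hadamard gate on one control qubit, together with controlled elements of any irreducible group in dimension $d\geq2$, generates a group whose closure contains a full classical group. The only exception occurs when every element of the branch group squares to $\pm I$. The circuits are then stabilizer circuits. With three or more connected labels, this exception disappears too.

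The proof starts with two ancilla states on which a branch can be conditioned. An integrality argument determines when their controlled gates generate a finite group. An ideal-theoretic argument then shows that one off-diagonal direction generates a whole block. Finally, a geometric argument passes from two states to the full ancilla. The classification of finite simple groups is not used.

Section 3 defines the models. Section 4 states the results and gives examples showing why their hypotheses are needed. Section 5 treats matchgates. The appendices contain the proofs.

## 2 Relation to prior work

**Interleaved and stacked LCUs.** The closest results are the dimension bounds and the saturation theorem of [1, Theorems 5.2, 5.4 and 5.8]. From that work we take the circuit model, the use of associative envelopes, and the idea that ancilla commutators multiply branch operators. Its proof begins with all traceless ancilla matrices in the complexified algebra. Here the generators may supply no Lie direction at all. Stacked LCUs [2] postselect each layer and form a different model.

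**Control through an ancilla.** Lloyd, Landahl and Slotine [3] show that a fully controlled qubit generically controls a system coupled to it. D'Alessandro and Romano [4] study a two-qubit system, including a one-dimensional control algebra, and find cases that generate $\mathfrak{sp}(2)$. Zang et al. [5] account for fixed gates by conjugating the trainable generators, as we do below. The criteria of Sawicki and Karnas [6] and Zimborás et al. [7] test a given set of gates or Hamiltonians. We determine the answer for whole families of gate sets, in every dimension and without a genericity assumption.

**Discrete universal gates.** Shi [8] proves that CNOT and a real one-qubit gate are universal when the square of that gate changes the computational basis. There the one-qubit gate may act on either qubit. The theorem of Brylinski and Brylinski [9] assumes all one-qudit gates, and the maximality theorem of Nebe, Rains and Sloane [10] assumes the whole Clifford group. Our mixer acts only on the control, and the target carries an arbitrary group. We borrow from Shi's proof the standard device of certifying infinite order through a number that is not an algebraic integer.

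**Reflection groups.** For $d=1$, a controlled phase is a unitary reflection, and the finite groups generated by such maps were classified by Shephard and Todd [11]. Branch groups in $\mathrm{SU}(2)$ with real mixers give quaternionic reflections, whose finite groups were classified by Cohen [12]. Our contraction argument in Lemma B.2 is in the spirit of classical arguments about finite linear groups [13]. The triple bracket in Lemma C.1 is the usual calculation for totally geodesic submanifolds of complex projective space [14].

## 3 Preliminaries

A mixer changes the ancilla states on which the branches are conditioned. We first describe these states and then the algebra that bounds the resulting control.

### 3.1 Branches, mixers, and control lines

Let $L\ge2$, let $e_1,\dots,e_L$ be the ancilla basis, and let $E_{k\ell}$ be its matrix units. The branch groups $\Gamma_\ell\subseteq \mathrm U(d)$ are closed and may be finite. Let $M\subseteq\mathrm U(L)$ be the closed group generated by the allowed mixers. The closure $G$ of all products of mixers and branch layers is a group, since a closed subsemigroup of a compact group contains inverses.

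For a unit vector $v\in\mathbb C^L$, put

$$
P_v=|v\rangle\langle v|,\qquad Q_v=I-P_v,\qquad \Lambda_v(\gamma)=P_v\otimes\gamma+Q_v\otimes I .
$$

The *control lines* are the lines spanned by $Ce_\ell$ with $C\in M$. We identify a line with any unit vector in it. Let $N$ be the closed group generated by all $\Lambda_{Ce_\ell}(\gamma)$ with $C\in M$ and $\gamma\in\Gamma_\ell$. It is normal in $G$, and $G=N\,(M\otimes I)$. Write $\mathfrak n$ for its Lie algebra. A line $v$ *carries* a group $\Delta$ if $\Lambda_v(\Delta)\subseteq N$.

**Definition 3.1 (Types of mixer).** The mixers are

- *connecting* if the control lines cannot be divided into two nonempty, mutually orthogonal sets;
- *real* if, after rephasing the $e_\ell$, every element of $M$ is a phase times a real matrix;
- *Clifford* if $L=2$ and all entries of all elements of $M$ have squared modulus $0$, $1/2$ or $1$.

For real mixers we use the rephased basis. One mixer having a column with no zero entry is already connecting. If $M$ is generated by a coefficient algebra $\mathfrak g_{\rm coeff}\subseteq\mathfrak u(L)$, it is connecting exactly when the nonzero off-diagonal entries of the generators define a connected graph on the labels.

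### 3.2 Envelopes and blocks

Let $\Gamma$ be the closed group generated by the $\Gamma_\ell$. Set $\mathbb K=\mathbb R$ for real mixers and $\mathbb K=\mathbb C$ otherwise. The *envelope*

$$
\mathcal A=\operatorname{span}_{\mathbb K}\Gamma=\bigoplus_j\mathcal A_j
$$

is a direct sum of simple $*$-algebras, which we call *blocks*. A complex block corresponds to one equivalence class of irreducible constituents $V$ of $\mathbb C^d$. A real block corresponds to $V$ together with its conjugate $\bar V$, if that also occurs.

For a real $*$-algebra $\mathcal B$ of matrices, let $\mathfrak s(\mathcal B)$ consist of the anti-Hermitian elements orthogonal to the center of $\mathcal B$. Orthogonality refers to $\operatorname{Re}\operatorname{Tr}(X^\dagger Y)$. Put $\mathfrak s_j=\mathfrak s(M_L(\mathcal A_j))$, acting as zero on the other blocks. The Frobenius–Schur trichotomy gives the following types, where $m=L\dim V$.

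| Mixers | Invariant bilinear form on $V$ | $\mathfrak s_j$ | Dimension |
|---|---|---|---|
| real | symmetric | $\mathfrak{so}(m)$ | $m(m-1)/2$ |
| real | antisymmetric | $\mathfrak{sp}(m/2)$ | $m(m+1)/2$ |
| real | none | $\mathfrak{su}(m)$, shared by $V$ and $\bar V$ | $m^2-1$ |
| not real | any | $\mathfrak{su}(m)$ | $m^2-1$ |

**Definition 3.2 (Exceptional blocks).** A block with constituent $V$ has *reflection type* if $\dim V=1$ and the image of $\Gamma$ on $V$ has order at most five. It has *Pauli type* if $\dim V\ge2$ and $\gamma^2=\pm I$ on $V$ for all $\gamma\in\Gamma$. It is *exceptional* if it has reflection type, or if it has Pauli type and the mixers are Clifford.

On a block of Pauli type, any two elements commute or anticommute. By the standard procedure of splitting off anticommuting pairs, $V$ has a basis in which all elements are Pauli strings with phases in $\{\pm1,\pm i\}$.

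### 3.3 Two branch models and scope

We work under either of two hypotheses.

**(A) Common group.** All $\Gamma_\ell$ equal $\Gamma$, which is arbitrary.

**(B) Connected groups with zero means.** The $\Gamma_\ell$ may differ. Each is connected and has Haar mean zero, or equivalently fixes no nonzero vector.

The zero-mean condition is the one used for the single-pass variance formulas of [1]. Under (B) no block is exceptional, because a connected group with finite image acts trivially.

Our results concern unlimited depth. They give neither a compilation length nor a convergence rate.

## 4 Algebra generated by an arbitrary mixer

Every generator belongs to $M_L(\mathcal A)$ up to a phase. The main theorem says that, away from exceptional blocks, this is the only restriction on the noncentral directions.

### 4.1 Saturation and universality

**Theorem 4.1 (Saturation for connecting mixers).** Let the mixers be connecting, and assume (A) or (B).

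1. Every element of $G$ is a phase times a unitary element of $M_L(\mathcal A)$.
2. For every nonexceptional block, $\mathfrak s_j\subseteq\mathfrak n$. In particular, these blocks are controlled independently.
3. If $V$ has Pauli type and the mixers are Clifford, then $G$ acts on $\mathbb C^2\otimes V$ by Clifford unitaries in a suitable basis.

Proof in Appendix C.

For an irreducible common group, this gives a complete list.

**Corollary 4.2 (Universality).** Let every branch group be the same irreducible $\Gamma\subseteq\mathrm U(d)$ with $d\ge2$, and let the mixers be connecting.

1. If $\Gamma$ has Pauli type and the mixers are Clifford, $G$ is finite modulo phases.
2. Outside case 1, suppose the mixers are real and $\Gamma$ preserves a nonzero bilinear form. Then, in a suitable basis,
$$\mathrm{SO}(Ld)\subseteq G\subseteq\mathrm U(1)\,\mathrm O(Ld)\quad\text{or}\quad\mathrm{Sp}(Ld/2)\subseteq G\subseteq \mathrm U(1)\,\mathrm{Sp}(Ld/2),$$
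according to whether the form is symmetric or antisymmetric.
3. In every other case, $G\supseteq\mathrm{SU}(Ld)$.

*Proof.* There is one block, and it does not have reflection type. Apply Theorem 4.1 and the table. ∎

Thus the Gottesman–Knill family [15] is the only finite case. For instance, a qubit Hadamard mixer with qutrit Pauli branches gives $G\supseteq\mathrm{SU}(6)$. With the two-dimensional representation of $S_3$, it gives $G\supseteq\mathrm{SO}(4)$.

### 4.2 The optimal dimension bound

For branch algebras $\mathfrak g_\ell$ and a coefficient algebra $\mathfrak g_{\rm coeff}$, the interleaved algebra $\mathfrak g_{\rm int}$ of [1] is generated by $\mathfrak g_{\rm coeff}\otimes I$ and the $P_{e_\ell}\otimes\mathfrak g_\ell$. Here $M$ and $\Gamma_\ell$ are the closures of the corresponding connected groups. Let $d_1,\dots,d_q$ be the dimensions of the inequivalent irreducible constituents of $\Gamma$.

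**Corollary 4.3 (Optimal lower bound).** Suppose $\mathfrak g_{\rm coeff}$ is connecting and no $\mathfrak g_\ell$ annihilates a nonzero vector. Then

$$
\mathfrak g_{\rm int}=\bigoplus_j\mathfrak s_j\oplus\mathfrak z ,
$$

where the center $\mathfrak z$ is spanned by the components of the generators orthogonal to $\bigoplus_j\mathfrak s_j$. Moreover,

$$
\dim\mathfrak g_{\rm int}\ \ge\ \sum_{i=1}^q\binom{Ld_i}{2}\ \ge\ \binom L2\sum_{i=1}^q d_i^2 . \tag{2}
$$

The first inequality is an equality when $\mathfrak g_{\rm coeff}\subseteq\mathfrak{so}(L)$ and every $\mathfrak g_\ell$ is $\mathfrak{so}(d)$ with $d\geq3$. The same lower bound holds for $\dim G$ under (B) with any connecting mixers.

Proof in Appendix C.

The upper bound of [1] is $L^2\sum_id_i^2$, which exceeds the right side of (2) by a factor of at most four.

The corollary also settles connected graphs with one coupling per edge, for branches with zero means. Give the edge $(k,\ell)$ the generator $z_{k\ell}E_{k\ell}+z_{\ell k}E_{\ell k}$, where $z_{\ell k}=-\bar z_{k\ell}\neq0$. Rephasing along a spanning tree shows that the mixers are real exactly when the product of the $z$'s around every cycle is real. For the couplings $i(E_{k\ell}+E_{\ell k})$, bipartite graphs therefore give the real envelope and all other graphs give the complex one.

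### 4.3 Why the hypotheses are needed

Three examples mark the limits of Theorem 4.1.

**Example 4.4 (The threshold five).** Let $L=2$ and $d=1$. Let $M$ consist of the unitaries that preserve an icosahedron inscribed in the Bloch sphere, and put $e_1$ on a threefold or fivefold axis. Take $\Gamma$ to be the roots of unity of the same order. Then $G=M$ is finite modulo phases. Orders two and four give finite groups with a Hadamard mixer, and order one makes $N$ trivial. From order six onward, Theorem 4.1 forces saturation.

**Example 4.5 (Distinct disconnected groups).** Let $M=S_3$ permute an orthonormal basis $\epsilon_1,\epsilon_2,\epsilon_3$. Use the labels $e_{1,2}=(\epsilon_1\pm\epsilon_2)/\sqrt2$ and $e_3=\epsilon_3$. Take $\Gamma_1=\Gamma_2=\{\pm I\}$, and let $\Gamma_3$ be the matchgate group. The mixers are connecting and all means vanish. In the basis $\epsilon$, however, every generator is block monomial with entries in $\Gamma_3$. Hence $\dim G=3n(2n-1)$. Connectedness of the branch groups cannot be dropped from (B).

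**Example 4.6 (Nonzero means).** Take $L=3$, $\Gamma_1=\mathrm U(d)$ and $\Gamma_2=\Gamma_3=\{I\}$. Let the mixers rotate the plane spanned by $e_1$ and $e_2+e_3$. They are connecting, but $G$ fixes $(e_2-e_3)\otimes\mathbb C^d$. The zero-mean condition cannot be dropped either.

## 5 Matchgate branches with a fixed mixer

The exponential concentration found in [1] assumes full ancilla control and a joint design. We now obtain the limiting variance for a circuit whose mixer is neither trained nor random.

Let every branch group be the full matchgate group $\mathrm{Spin}(2n)$ on $n\ge2$ qubits, and put $D=L2^{n-1}$. Its two constituents are the parity subspaces. Each has a symmetric invariant form when $n\equiv0\pmod 4$ and an antisymmetric one when $n\equiv2\pmod4$. For odd $n$ they are conjugate to each other. These standard facts are recalled in [1, Appendix B].

**Theorem 5.1 (Matchgate control and limiting variance).** For connecting mixers, the semisimple part of $\operatorname{Lie}G$ is as follows.

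| Mixers | Semisimple part |
|---|---|
| real, $n\equiv0\pmod4$ | $\mathfrak{so}(D)\oplus\mathfrak{so}(D)$ |
| real, $n\equiv2\pmod4$ | $\mathfrak{sp}(D/2)\oplus\mathfrak{sp}(D/2)$ |
| real, $n$ odd | $\mathfrak{su}(D)$ |
| not real | $\mathfrak{su}(D)\oplus\mathfrak{su}(D)$ |

Suppose further that every $C_t$ in (1) is one fixed connecting mixer $C$, and that the $U_{t,\ell}$ are independent and Haar-random. Let

$$\mathcal L_T=\langle\psi_0|W_T^\dagger(P_{e_1}\otimes Z_1)W_T|\psi_0\rangle,\qquad \psi_0=e_1\otimes|0\rangle^{\otimes n}.$$

Then

$$
\lim_{T\to\infty}\operatorname{Var}\mathcal L_T=
\begin{cases}
\dfrac1{L(D-1)}&\text{if $C$ is real and }4\mid n,\\[2ex]
\dfrac1{L(D+1)}&\text{otherwise.}
\end{cases}
$$

Here "real" has the meaning of Definition 3.1.

Proof in Appendix D.

At $L=2$, the second value is the joint Haar benchmark $1/[2(2^n+1)]$ of [1]. Replacing full ancilla control by one fixed connecting gate therefore raises this plateau by a factor of at most $(D+1)/(D-1)$.

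## 6 Conclusion

Saturation needs much less than full ancilla control. Under either branch model, connecting mixers generate the classical algebra of each nonexceptional block. For a common irreducible group in dimension at least two, only two Pauli branches with Clifford mixers escape this conclusion. For connected branches with zero means, a connecting mixer cannot reduce the control algebra below a quarter of the envelope bound.

We have not classified the action on blocks of reflection type, where $N$ acts as a group generated by unitary reflections. Distinct disconnected branch groups also remain open, and Example 4.5 shows that they admit further exceptions. Finally, Theorem 5.1 leaves room for a restricted mixer to preserve a signal at finite depth.

## Appendix A. Technical preliminaries

We need three consequences of connectivity and a generating set for the classical algebras. A *conjugation* is an antiunitary involution. The *overlap* of two lines $u,v$ is $|\langle u,v\rangle|^2$.

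**Lemma A.1 (Connecting mixers).** Let the mixers be connecting.

1. A normal matrix that preserves every control line is scalar.
2. The mixers are real exactly when some conjugation preserves every control line. That conjugation is unique up to a phase.
3. Unless the mixers are Clifford, two control lines have overlap outside $\{0,1/2,1\}$.

*Proof.* (1) Eigenvectors with different eigenvalues are orthogonal. By connectivity all control lines have the same eigenvalue, and they span $\mathbb C^L$.

(2) For real mixers, use entrywise conjugation. Conversely, let $\kappa$ preserve every control line, and rephase so that $\kappa e_\ell=e_\ell$. For $C\in M$, the unitary $C\kappa C^{-1}\kappa=C\bar C^{-1}$ preserves every control line. It is scalar by (1), so $C$ is a phase times a real matrix. The product of two such conjugations is also scalar by (1).

(3) Suppose all overlaps lie in $\{0,1/2,1\}$. Some control line $v$ is not a coordinate line, so after relabeling and rephasing $v=(e_1+e_2)/\sqrt2$. This line belongs to an orthonormal basis of control lines. In that basis $e_1$ has exactly two nonzero coordinates, so $v'=(e_1-e_2)/\sqrt2$ is also a control line.

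The projection of any control line onto $S=\operatorname{span}(e_1,e_2)$ has squared norm $0$, $1/2$ or $1$. In the middle case it would be proportional to $e_1$ or $e_2$, and also to $v$ or $v'$, which is impossible. Thus every control line lies in $S$ or $S^\perp$. Connectivity gives $L=2$, so the mixers are Clifford. ∎

For $k\ne\ell$, write

$$X_{k\ell}(a)=E_{k\ell}\otimes a-E_{\ell k}\otimes a^\dagger .$$

**Lemma A.2 (One row generates).** Let $\mathcal B$ be a real $*$-algebra of matrices. The elements $X_{1k}(a)$ with $2\le k\le L$ and $a\in\mathcal B$ generate $\mathfrak s(M_L(\mathcal B))$.

*Proof.* Let $\mathfrak p$ be their span. The anti-Hermitian part of $M_L(\mathcal B)$ is $\mathfrak k\oplus\mathfrak p$, where $\mathfrak k$ is block diagonal for the splitting $L=1+(L-1)$. We have $[\mathfrak k,\mathfrak p]\subseteq\mathfrak p$ and $[\mathfrak p,\mathfrak p]\subseteq\mathfrak k$, so $\mathfrak p+[\mathfrak p,\mathfrak p]$ is an ideal. Its orthogonal complement is an ideal inside $\mathfrak k$ and commutes with $\mathfrak p$.

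If $\operatorname{diag}(D_1,D_2)$ commutes with $\mathfrak p$, then $D_1y=yD_2$ for every row $y\in\mathcal B^{L-1}$. This forces the matrix to be central in $M_L(\mathcal B)$. Conversely, central matrices are orthogonal to $\mathfrak p$ and to all commutators. ∎

## Appendix B. Two control lines

Throughout this appendix the ancilla is $\mathbb C^2$, and

$$u=e_1,\qquad v=ce_1+se_2,\qquad c,s>0,\qquad x=c^2\in(0,1).$$

Any two distinct nonorthogonal lines take this form in a suitable basis of their span. Let $\Gamma\subseteq\mathrm U(d)$ be any closed group, and let $\mathcal R=\operatorname{span}_{\mathbb R}\Gamma$. Let $H$ be the closed group generated by $\Lambda_u(\Gamma)$ and $\Lambda_v(\Gamma)$. Its Lie algebra $\mathfrak h$ lies in $M_2(\mathcal R)$. Put $X=X_{12}$ and $J=E_{12}-E_{21}$, so that $[P_u,P_v]=csJ$.

### B.1 The finite cases

If $\gamma\xi=\zeta\xi$, then $\Lambda_u(\gamma)$ and $\Lambda_v(\gamma)$ preserve $\mathbb C^2\otimes\xi$. They rotate its Bloch sphere through $\arg\zeta$ about two axes at angle $\varphi$, where $\cos\varphi=2x-1$. Let $R_\zeta\subseteq\mathrm{SO}(3)$ be the group generated by these rotations.

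**Lemma B.1 (Allowed eigenvalues).** Suppose $R_\zeta$ is finite for every eigenvalue $\zeta$ of every element of $\Gamma$. Then $\Gamma$ is a finite $p$-group, and one of the following holds.

1. Its exponent divides $4$, and $x=1/2$ if the exponent is $4$.
2. Its exponent is $3$, and $x\in\{1/3,\ 2/3,\ (3\pm\sqrt5)/6\}$.
3. Its exponent is $5$, and $x=(5\pm\sqrt5)/10$.

*Proof.* The two axes are distinct. If $\zeta=-1$, the product of the half-turns has angle $2\varphi$. Hence $\varphi\in\pi\mathbb Q$, and $4x=2+2\cos\varphi$ is an algebraic integer.

A finite rotation group with two distinct axes of order at least three is tetrahedral, octahedral or icosahedral. For $\zeta\neq\pm1$, the possibilities are therefore

- order three, with $\cos\varphi\in\{\pm1/3,\pm\sqrt5/3\}$;
- order four, with $\cos\varphi=0$;
- order five, with $\cos\varphi=\pm1/\sqrt5$.

These give the stated values of $x$. For orders three and five, the field norm of $4x$ from $\mathbb Q(x)$ to $\mathbb Q$ is $4/3$, $8/3$, $16/9$ or $16/5$. None is an integer, and the lists for these two orders are disjoint.

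Since $x$ is fixed, all eigenvalues other than $1$ have order three, or all have order five, or all have order two or four. A compact Lie group of finite exponent is finite. ∎

Traces of elements of a finite matrix group are algebraic integers. This rules out most of the remaining noncommutative groups.

**Lemma B.2 (Finiteness forces Pauli branches).** Let $\Gamma$ be irreducible with $d\ge2$. If $H$ is finite, then $x=1/2$ and $\gamma^2=\pm I$ for all $\gamma\in\Gamma$.

*Proof.* Lemma B.1 applies, and $\Gamma$ is nonabelian.

*Step 1: exponent $p=3$ or $5$ is impossible.* Since $\Gamma$ is nilpotent, it has a noncentral element $a$ whose commutators with all elements are central. By Schur's lemma, there is $b\in\Gamma$ with $ab=\omega ba$ for a primitive $p$th root of unity $\omega$.

Take an eigenvector $\xi$ of $a$. The vectors $b^k\xi$ span a $p$-dimensional subspace $V_0$ invariant under $a$ and $b$. On $V_0$, $\operatorname{Tr}(a^kb^l)=0$ unless $p$ divides both $k$ and $l$.

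Expand

$$\big(\Lambda_u(a)\Lambda_v(b)\big)^{p-1}=\big[(Q_u\otimes I+P_u\otimes a)(Q_v\otimes I+P_v\otimes b)\big]^{p-1}.$$

Each term has fewer than $p$ factors $a$ and fewer than $p$ factors $b$. Only the term containing neither has nonzero trace on $\mathbb C^2\otimes V_0$. The trace is therefore

$$p\operatorname{Tr}\big[(Q_uQ_v)^{p-1}\big]=p\,x^{p-1}.$$

For the values of $x$ in Lemma B.1, its field norm is $1/3$, $4/3$ or $1/9$ when $p=3$, and $1/25$ when $p=5$. It is not an algebraic integer, which contradicts finiteness.

*Step 2: exponent four.* A group of exponent two is abelian, so the exponent is four and $x=1/2$. The entries of $P_u$ and $P_v$ are rational, and traces on $\Gamma$ lie in $\mathbb Z[i]$. Traces on $H$ thus lie in $\mathbb Q(i)$, and by finiteness in $\mathbb Z[i]$. The same holds on the ring $\mathbb Z[H]$ of integer combinations of elements of $H$.

Fix $\gamma\in\Gamma$ and put $Y=\Lambda_u(\gamma)-\Lambda_v(\gamma)$. Since $(P_u-P_v)^2=I/2$,

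$$h=YY^\dagger=I\otimes\tfrac12(\gamma-I)(\gamma-I)^\dagger\in\mathbb Z[H].$$

The matrix $h$ equals $0$, $1$ and $2$ on the eigenspaces $\gamma=1$, $\gamma=\pm i$ and $\gamma=-1$, respectively. Hence $2h-h^2=I\otimes E$, where $E=(I-\gamma^2)/2$ is an orthogonal projection.

For $\delta\in\Gamma$, put $B=\delta E\delta^\dagger-E$. This matrix is Hermitian with norm at most one. Conjugating $I\otimes E$ by $\Lambda_u(\delta)$ and subtracting gives $P_u\otimes B\in\mathbb Z[H]$. Likewise $P_v\otimes B\in\mathbb Z[H]$. Therefore

$$\operatorname{Tr}\big[\big((P_u\otimes B)(P_v\otimes B)\big)^k\big]=2^{-k}\operatorname{Tr}B^{2k}$$

is an integer for every $k\geq1$. It tends to zero, so $B=0$. Thus $E$ commutes with $\Gamma$, and Schur's lemma gives $E\in\{0,I\}$. ∎

### B.2 Off-diagonal directions

An off-diagonal direction can be multiplied on the left by branch operators. The second control line turns the resulting left ideal into a two-sided ideal.

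**Lemma B.3 (The off-diagonal ideal).** There is a central projection $F\in\mathcal R$ such that

$$\{a\in\mathcal R:X(a)\in\mathfrak h\}=F\mathcal R .$$

It is unchanged when $u$ and $v$ exchange roles, and $\mathfrak s(M_2(F\mathcal R))\subseteq\mathfrak h$.

*Proof.* Conjugation by $\Lambda_u(\gamma)$ sends $X(a)$ to $X(\gamma a)$. The displayed set is therefore a left ideal, and so equals $\mathcal RF$ for an orthogonal projection $F\in\mathcal R$. In particular, $X(F)=J\otimes F\in\mathfrak h$.

Let $a\in(I-F)\mathcal RF$. For a real $2\times2$ matrix $A$, put $Y(A)=A\otimes a-A^T\otimes a^\dagger$. Using $aF=a$ and $Fa=0$, we find

$$[X(F),X(a)]=Y(P_u),\qquad [Y(A),J\otimes F]=Y(AJ).$$

The matrix $J$ has the same form in the rotated basis $(v,-se_1+ce_2)$. Repeating the left multiplication and the first bracket in that basis gives $Y(P_v)\in\mathfrak h$.

The matrices $P_u,P_uJ,P_v,P_vJ$ span $M_2(\mathbb R)$. Hence $Y(-E_{21})=X(a^\dagger)$ lies in $\mathfrak h$. This means $a^\dagger\in\mathcal RF$, so $a^\dagger=a^\dagger F=0$. We have shown that $(I-F)\mathcal RF=0$, so $F$ is central.

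It follows that $F$ is the largest central projection with $J\otimes F\in\mathfrak h$. This description is symmetric in $u$ and $v$. Lemma A.2 gives the final inclusion. ∎

**Proposition B.4 (Two lines saturate).** Let $f$ be the unit of a block of $\mathcal R$. Suppose the block does not have reflection type, and suppose $x\ne1/2$ if it has Pauli type. Then $J\otimes f\in\mathfrak h$.

*Proof.* We show that each block outside $F$ has reflection type, or has Pauli type with $x=1/2$.

*Step 1: reduction to $F=0$.* Restrict $\Gamma$ and $H$ to the range of $I-F$. The restricted Lie algebra is the image of $\mathfrak h$. If it contains $X(a)$, then $X(a)+Z\in\mathfrak h$ for some anti-Hermitian $Z\in M_2(F\mathcal R)$. By Lemma B.3 we may take $Z$ central.

Conjugating by $\Lambda_u(\gamma)$ and subtracting gives $X((\gamma-I)a)\in\mathfrak h$. Thus $(\gamma-I)a$ lies in both $F\mathcal R$ and $(I-F)\mathcal R$, and vanishes for all $\gamma$. So $a$ is supported on the trivial block. The group $H$ acts trivially there, and hence $a=0$. We may therefore assume that $\mathfrak h$ has no nonzero purely off-diagonal element relative to either $u$ or $v$.

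*Step 2: $\Gamma$ is a finite $p$-group.* Let $\gamma=\sum_\eta\eta\,\Pi_\eta$ be a spectral decomposition. The closed group generated by $\Lambda_u(\gamma)$ and $\Lambda_v(\gamma)$ has Lie elements of the form $Z=\sum_\eta Z_\eta\otimes\Pi_\eta$.

If some $R_\zeta$ is infinite, then $\zeta\ne1$ and one such element has $Z_\zeta$ nonscalar. That matrix cannot commute with both $P_u$ and $P_v$. By symmetry, suppose it does not commute with $P_u$. Then $\Lambda_u(\gamma)Z\Lambda_u(\gamma)^\dagger-Z$ is nonzero and purely off-diagonal, contrary to Step 1. Lemma B.1 now applies.

*Step 3: $\mathfrak h=0$.* Suppose otherwise. Let $\Gamma^{(i)}$ be the image of $\Gamma$ in block $i$. Among the blocks on which $\mathfrak h$ is nonzero, choose $j$ with $|\Gamma^{(j)}|$ largest, and let $f_j$ be its unit. All these blocks have nontrivial image groups.

The restriction of $\mathfrak h$ to block $j$ cannot commute with both $P_u\otimes I$ and $P_v\otimes I$. If it did, its elements would have the form $I\otimes z$. Invariance under $\Lambda_u(\Gamma)$ would make $z$ central, hence scalar on each constituent $V$. But the determinant of $H$ on $\mathbb C^2\otimes V$ takes finitely many values, so these scalars would vanish. By symmetry, we can therefore choose $Z\in\mathfrak h$ with $f_jZ_{12}\ne0$.

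Let $\sum_\gamma c_\gamma\gamma$ be the central idempotent of the real group algebra associated with block $j$. It acts on the system as $f_j$, and $\sum_\gamma c_\gamma=0$. Thus

$$\sum_\gamma c_\gamma\,\Lambda_u(\gamma)Z\Lambda_u(\gamma)^\dagger=X(f_jZ_{12})+P_u\otimes b,\qquad b=\sum_\gamma c_\gamma\,\gamma Z_{11}\gamma^\dagger .$$

Suppose $b$ is nonzero in block $i$. Then $\mathfrak h$ is nonzero there, and the complexified conjugation representation on that block contains a constituent of block $j$. This representation factors through $\Gamma^{(i)}$ modulo its center. A nontrivial finite $p$-group has a nontrivial center, so $|\Gamma^{(j)}|<|\Gamma^{(i)}|$. That contradicts the choice of $j$.

Hence $b=0$, and $X(f_jZ_{12})$ is a nonzero element of $\mathfrak h$. This contradicts Step 1.

*Step 4: the remaining blocks.* The group $H$ is now finite. Its one-dimensional system constituents have order at most five by Lemma B.1. For every other constituent, Lemma B.2 gives Pauli type and $x=1/2$. ∎

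## Appendix C. Interleaved control

Proposition B.4 supplies rotations between pairs of control lines. We first show that these rotations generate full real or complex ancilla control, and then apply this to the two branch models.

### C.1 From pairs to the full ancilla

For a Lie algebra $\mathfrak m\subseteq\mathfrak u(L)$, call a line *reachable* if it is the image of a control line under the connected group $e^{\mathfrak m}$.

**Lemma C.1 (Ancilla closure).** Let the mixers be connecting. Let $\mathfrak m$ be the Lie algebra of a closed subgroup of $\mathrm U(L)$, normalized by $M$. Assume that

1. $\mathfrak m$ contains a nonscalar matrix;
2. $[P_u,P_v]\in\mathfrak m$ for all reachable lines $u,v$ whose overlap is not $1/2$.

Then $\mathfrak m\supseteq\mathfrak{so}(L)$ if the mixers are real, and $\mathfrak m\supseteq\mathfrak{su}(L)$ otherwise.

*Proof.* *Step 1: the tangent space of an orbit.* By Lemma A.1(1), $\mathfrak m$ moves some control line $u$. Thus $\mathcal T=\{Q_uKu:K\in\mathfrak m\}$ is a nonzero real subspace of $u^\perp$. For $y\in u^\perp$, put $A_y=|y\rangle\langle u|-|u\rangle\langle y|$.

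If $y=Q_uKu$, apply assumption 2 to $u$ and $e^{tK}u$ and differentiate at $t=0$. This gives $[P_u,[K,P_u]]=-A_y\in\mathfrak m$. For $y,z\in\mathcal T$, direct multiplication gives

$$[[A_y,A_z],A_y]=A_w,\qquad w=\|y\|^2z-\operatorname{Re}\langle y,z\rangle\,y+3i\operatorname{Im}\langle y,z\rangle\,y .$$

Hence $iy\in\mathcal T$ whenever $\operatorname{Im}\langle y,z\rangle\neq0$. If one such pair exists, these vectors $y$ span $\mathcal T$, so $\mathcal T$ is complex. In that case put $E=\mathbb Cu\oplus\mathcal T$. Otherwise all inner products in $\mathcal T$ are real, and we put $E=\mathbb Ru\oplus\mathcal T$.

By Lemma A.2, $\mathfrak m$ contains $\mathfrak{su}(E)$ or $\mathfrak{so}(E)$, respectively. The lines through vectors of $E$ therefore form a compact submanifold of the $e^{\mathfrak m}$-orbit of the line $u$. Both manifolds have dimension $\dim_{\mathbb R}\mathcal T$, and the orbit is connected. They coincide.

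*Step 2: the orbit spans the ancilla.* Let $S$ be the complex span of $E$, and let $w$ be a control line not orthogonal to $S$. Consider its overlap with the unit vectors $y\in E$. This is a continuous function on a connected set, and it is neither identically $0$ nor identically $1$.

Unless it is identically $1/2$, it takes a value outside $\{0,1/2,1\}$. Then $[P_y,P_w]\in\mathfrak m$ generates a rotation taking the line $y$ to $w$. By Step 1, $w$ has a representative in $E$.

If the overlap is identically $1/2$, then $E$ must be a real plane, since otherwise some nonzero vector of $E$ is orthogonal to $w$. The projection of $w$ onto $S$ then has squared norm $1/2+1/2=1$.

In both cases $w\in S$. Connectivity gives $S=\mathbb C^L$. This finishes the proof when $E$ is complex.

*Step 3: the real case.* We exclude a control line $w$ of constant overlap $1/2$. If one exists, then $L=2$, and $w,w^\perp$ are the eigenlines of $\mathfrak{so}(E)$. The orbit of $u$ is a circle, so the image of $\mathfrak m$ in $\mathfrak{so}(3)$ is a proper subalgebra and equals the image of $\mathfrak{so}(E)$. Since $M$ normalizes it, $M$ preserves the pair $\{w,w^\perp\}$. As $w=Ce_\ell$ for some $C\in M$, this pair is $\{e_1,e_2\}$ and contains every control line. That contradicts connectivity.

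Thus every control line has a representative in $E$. By Lemma A.1(2), the mixers are real and $\mathfrak{so}(E)=\mathfrak{so}(L)$. ∎

### C.2 Proof of Theorem 4.1

*Step 1: parts 1 and 3.* Each branch layer lies in $M_L(\mathcal A)$, and each mixer does so up to a phase. This proves part 1.

For Clifford mixers, the control lines lie on two or three perpendicular Bloch axes, which $M$ permutes. After rephasing these are coordinate axes, so the mixers are one-qubit Clifford gates. A controlled Pauli string with phase in $\{\pm1,\pm i\}$ is also a Clifford gate. This proves part 3.

*Step 2: part 2 under (A).* Let $f$ be the unit of a nonexceptional block of $\operatorname{span}_{\mathbb R}\Gamma$. Then $f\mathcal A$ consists of one or two blocks of $\mathcal A$, and every nonexceptional block arises this way.

Choose distinct nonorthogonal control lines $u,v$. If the block has Pauli type, use Lemma A.1(3) to make their overlap different from $1/2$. Their controlled gates act trivially outside $\operatorname{span}(u,v)\otimes\mathbb C^d$. Proposition B.4 therefore gives

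$$[P_u,P_v]\otimes f\in\mathfrak n. \tag{3}$$

Let $N_f$ be the restriction of $N$ to $\mathbb C^L\otimes\operatorname{ran}f$, and put

$$\mathfrak m=\{K\in\mathfrak u(L):K\otimes f\in\operatorname{Lie}N_f\}.$$

This is the Lie algebra of a closed group, it is normalized by $M$, and it contains a nonscalar element by (3). Within $N_f$, every reachable line carries the restriction of $\Gamma$. Proposition B.4, applied to that restriction, verifies assumption 2 of Lemma C.1. Hence $\mathfrak m$ contains $\mathfrak m_0$, where $\mathfrak m_0=\mathfrak{so}(L)$ for $\mathbb K=\mathbb R$ and $\mathfrak m_0=\mathfrak{su}(L)$ for $\mathbb K=\mathbb C$.

To isolate this block, consider $\{K\in\mathfrak m_0:K\otimes f\in\mathfrak n\}$. This set is an ideal of $\mathfrak m_0$. Indeed, each $K'\otimes f$ with $K'\in\mathfrak m_0$ is the restriction of some $Z\in\mathfrak n$, and $[Z,K\otimes f]=[K',K]\otimes f$. By (3), the ideal contains the generator of a plane rotation. The conjugates of that generator span $\mathfrak m_0$, so $\mathfrak m_0\otimes f\subseteq\mathfrak n$.

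In particular, $X_{1k}(\alpha f)\in\mathfrak n$ for $\alpha\in\mathbb K$. Conjugation by $\Lambda_{e_1}(\gamma)$ gives $X_{1k}(\alpha\gamma f)$. Lemma A.2 now yields $\mathfrak s(M_L(f\mathcal A))\subseteq\mathfrak n$.

*Step 3: pair rotations under (B).* Put $\mathfrak m=\{K\in\mathfrak u(L):K\otimes I\in\mathfrak n\}$. Every reachable line belongs to an orthonormal basis whose lines carry connected groups with zero means.

Let $u,v$ be reachable with overlap outside $\{0,1/2,1\}$. Work in such a basis beginning with $u$, rephased so that the coordinates $v_k$ are nonnegative. Let $\Delta$ be a connected zero-mean group carried by $v$, with Lie algebra $\mathfrak d$. For a basis $Y_i$ of $\mathfrak d$, the matrix $\Omega=\sum_iY_i^2$ is negative definite, because $\Delta$ fixes no nonzero vector.

Let $\mathcal E_k$ denote the average of conjugation over the group carried by basis line $k$. This map preserves $\mathfrak n$. It deletes the off-diagonal blocks in row and column $k$, and leaves all blocks outside that row and column unchanged. For $k\ne\ell$, the map $(1-\mathcal E_k)(1-\mathcal E_\ell)$ therefore retains exactly the blocks $(k,\ell)$ and $(\ell,k)$. Applying it to $P_v\otimes Y$ gives

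$$X_{k\ell}(Y)\in\mathfrak n\qquad(Y\in\mathfrak d,\ k\ne\ell,\ v_kv_\ell\ne0).$$

Suppose $v$ has at least three nonzero coordinates. For distinct indices,

$$[X_{k\ell}(a),X_{\ell r}(b)]=X_{kr}(ab).$$

By induction, every position within the support of $v$ admits all nonempty products of elements of $\mathfrak d$. The identity is a real polynomial in $\Omega$ without constant term. Thus all real rotations of that support lie in $\mathfrak m$, including $[P_u,P_v]$.

Suppose instead that $v=(c,s,0,\dots,0)$, after relabeling. Then $c\ne s$, and

$$[P_v\otimes Y,X_{12}(Y)]=(c^2-s^2)\,J\otimes Y^2 .$$

Hence $J\otimes\Omega\in\mathfrak n$. In the rotated basis beginning with $v$, this element is $X_{12}(\Omega)$. Conjugation by $\Lambda_v(\Delta)$ and real linear combinations multiply its argument on the left by $\operatorname{span}_{\mathbb R}\Delta$, which contains $\Omega^{-1}$. So $J\otimes I\in\mathfrak n$, and again $[P_u,P_v]\in\mathfrak m$.

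*Step 4: reduction of (B) to (A).* Step 3 verifies assumption 2 of Lemma C.1. For non-Clifford mixers, Lemma A.1(3) then gives assumption 1. For Clifford mixers, some $Ce_1$ has overlap $1/2$ with $e_1$. Both lines carry $\Gamma_1$, which has no block of reflection or Pauli type. Summing Proposition B.4 over its blocks gives $[P_{e_1},P_{Ce_1}]\in\mathfrak m$, so assumption 1 holds here too.

By Lemma C.1, $e^{\mathfrak m}$ can take any control line to any other. Every control line therefore carries every $\Gamma_\ell$, and hence carries $\Gamma$. The group $N$ is thus the one obtained under (A) with common group $\Gamma$. Step 2 completes the proof. ∎

### C.3 Proof of Corollary 4.3

Hypothesis (B) holds, so no block is exceptional. In particular there is no block $\mathcal A_j\cong\mathbb R$, and every $\mathfrak s_j$ is semisimple. By parts 1 and 2 of Theorem 4.1, $\operatorname{Lie}G$ is the orthogonal sum of $\mathfrak s=\bigoplus_j\mathfrak s_j$ and a center.

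The connected group $e^{\mathfrak g_{\rm int}}$ is dense in $G$. By continuity $G$ normalizes $\mathfrak g_{\rm int}$, which is thus an ideal of $\operatorname{Lie}G$. The dense subgroup acts trivially on the quotient, so $G$ does too. Therefore

$$\mathfrak s=[\operatorname{Lie}G,\operatorname{Lie}G]\subseteq\mathfrak g_{\rm int}.$$

All brackets lie in $\mathfrak s$, so the remaining directions are spanned by the central components of the generators.

Now use the table in Section 3.2 with $m=Ld_i$. A block accounting for one constituent contributes at least $\binom m2$. A block accounting for two conjugate constituents contributes $m^2-1\ge2\binom m2$. This proves the first inequality of (2), and the same count bounds $\dim G$ for arbitrary connecting mixers. The second inequality follows from $Ld_i-1\ge(L-1)d_i$.

In the stated equality case, all generators lie in $\mathfrak{so}(Ld)$, whose dimension is $\binom{Ld}2$. ∎

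## Appendix D. Matchgate variance

We identify the limiting moments with those of $N$ and then evaluate them on the even-parity block.

*Proof of Theorem 5.1.* The matchgate group is connected and has zero mean. The list of algebras follows from Theorem 4.1 and the types of its two constituents.

*Step 1: convergence of moments.* Let $\pi$ be a finite-dimensional unitary representation of $G$. Let $\Pi_S$ and $\Pi_N$ project onto the vectors fixed by the group of branch layers and by $N$, respectively. Put $R=\pi(C\otimes I)$. Independence gives

$$\mathbb E\,\pi(W_T)=(R\,\Pi_S)^TR .$$

Both $R$ and $\Pi_S$ commute with $\Pi_N$.

An eigenvector of $R\,\Pi_S$ with eigenvalue of modulus one must be fixed by $\Pi_S$, and is then an eigenvector of $R$. It is consequently fixed by all conjugates of the branch layers under powers of $C\otimes I$. These generate a dense subgroup of $N$. Thus $R\,\Pi_S$ has spectral radius below one on $\ker\Pi_N$, and

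$$\mathbb E\,\pi(W_T)-\Pi_NR^{T+1}\longrightarrow0 .$$

Apply this to the first two tensor powers of the conjugation representation. It remains to compute the loss moments in the state $W\psi$, where $W$ is Haar-random on $N$ and

$$\psi=(C^{T+1}e_1)\otimes|0\rangle^{\otimes n}.$$

This vector lies in the even-parity subspace of dimension $D$. There the observable $\widetilde O=P_{e_1}\otimes Z_1$ is traceless, and $\operatorname{Tr}\widetilde O^2=D/L$.

*Step 2: unitary and symplectic cases.* Both $\mathrm{SU}(D)$ and $\mathrm{Sp}(D/2)$ are transitive on the unit sphere of $\mathbb C^D$. So $W\psi$ is uniform on that sphere. The mean loss is zero, and the variance is

$$\frac{\operatorname{Tr}\widetilde O^2}{D(D+1)}=\frac1{L(D+1)} .$$

*Step 3: orthogonal case.* Let $C$ be real and let $4\mid n$. The connected group $N$ acts on this subspace as $\mathrm{SO}(D)$. In the corresponding real basis, $\widetilde O=iA$ with $A$ real and antisymmetric, because $iZ_1$ is a matchgate generator.

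The vector $\psi$ is an eigenvector, with eigenvalue $i$, of the real antisymmetric matrix $I\otimes iZ_1$. Hence $\psi^T\psi=0$. It follows that $W\psi=(y+iz)/\sqrt2$ for a uniformly random real orthonormal pair $(y,z)$, and the loss is $-y^TAz$.

Given $z$, the vector $y$ is uniform on the unit sphere of $z^\perp$, and $Az\in z^\perp$. The mean is therefore zero, and

$$\mathbb E\,(y^TAz)^2=\frac{\mathbb E\|Az\|^2}{D-1}=\frac{\operatorname{Tr}\widetilde O^2}{D(D-1)}=\frac1{L(D-1)} .$$

Neither value depends on $T$, so Step 1 gives the stated limits. ∎
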